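\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Cheap Control Asymptotics for a Time-Periodic\\ Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the steady-state dead oil control problem is the limit of the
parabolic-elliptic one as the relaxation time tends to zero. The coefficients
are smooth and nondegenerate, and the control cost is
$\frac{\beta}{2}\|f\|_{2q}^{2q}$ with $q>1$. If the mobility $g$ is not constant
and the target does not take its values on the equilibrium curve, the answer
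is negative for all small $\beta$. For smooth targets that vanish on the
boundary and along which $g'\neq0$, we prove that the optimal periodic cost is
$(\Lambda+o(1))\beta^{1/(3q+1)}$ as $\beta\to0$, uniformly for relaxation times
in $(0,1]$. The constant $\Lambda$ is the value of a strictly convex minimal flow
problem, whose solution gives the limiting distribution of the control effort.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a smooth bounded domain and $Q=\Omega\times(0,1)$.
We consider the dead oil isotherm system with relaxation time $\tau\in(0,1]$:
\begin{equation}
\label{P}
\begin{cases}
\tau\partial_t u-\Delta\varphi(u)=\dv(g(u)\nabla p) & \text{in } Q,\\
-\dv(d(u)\nabla p)=f & \text{in } Q,\\
u|_{\partial\Omega}=0,\quad p|_{\partial\Omega}=0.
\end{cases}
\end{equation}
Here $u$ is the reduced oil saturation, $p$ is the global pressure, and the
control $f$ describes the wells \cite{GM}. Given time-independent targets $U$
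and $P$, one minimizes $\mathcal J=\int_0^1J\,dt$, where
\begin{equation}
\label{cost}
J(u,p,f)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2+\frac\beta2\|f\|_{2q}^{2q},
\qquad q>1,\quad\beta>0.
\end{equation}
Sidi Ammi, Malinowska and Torres \cite{SMT} drop the time derivative on the
ground that the relaxation time is small. They study the resulting steady
problem for $1<q<2$. A control, however, can vary on the time scale $\tau$.
Is the steady problem really the limit of the time-dependent one? If it is not,
what is the true optimal cost, and where should the wells act?

We answer these questions for small $\beta$, under the smoothness and
nondegeneracy hypothesis (H1) below. Every steady state takes its values on one
curve $\Gamma$ of the $(u,p)$-plane, so the distance from the target to
$\Gamma$ bounds the steady cost from below. We show that periodic controls
remove this obstruction exactly when $g$ is not constant: their optimal cost
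then tends to zero with $\beta$, uniformly in $\tau$, for every $L^2$ target
(Theorem~\ref{thm:gap}). Our main result is Theorem~\ref{thm:main}. If $U$ and
$P$ are smooth, vanish on $\partial\Omega$, and $g'(U)\ne0$ on $\overline\Omega$,
then the optimal cost is $(\Lambda+o(1))\beta^{1/(3q+1)}$, where
\[
\Lambda=\min\Big\{\int_\Omega\mu\,|b|^{\frac{4q}{3q+1}}\,dx:\
\dv\big(\nabla\varphi(U)+g(U)\nabla P+b\big)=0\Big\}.
\]
The weight $\mu$ is defined by a cell problem, and for $1<q<2$ an explicit
formula gives it within six percent. The control effort of every asymptotically
optimal sequence is distributed, in the limit, in proportion to the optimal
integrand.

The exponent has a simple explanation. In a travelling pressure wave of
amplitude $\eps$ and wavelength $h$, the saturation is out of phase with the
pressure. Hence $g(u)\nabla p$ has a mean of order $\eps^2/h$. A flux of order
one requires $\eps^2\sim h$ and costs
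$\eps^2+\beta(\eps/h^2)^{2q}\sim h+\beta h^{-3q}$, which is least for
$h\sim\beta^{1/(3q+1)}$. The condition $q>1$ of \cite{SMT} is used twice. It
rules out any gain from concentrating the waves, and it makes the limit problem
strictly convex.

Existence and optimality conditions for a time-dependent dead oil problem are
studied in \cite{ST1,ST2}. The problem of \cite{ST1} has a term $\partial_tp$ and
a penalty on $\partial_tf$, and our results do not concern that variant. After
rescaling time, $\tau\to0$ is a long horizon limit, so our first question
belongs to turnpike theory. Convergence to the steady problem is known for
linear-quadratic problems \cite{PZ}. For semilinear heat equations with monotone
nonlinearity and a control acting everywhere, Pighin \cite{Pighin} proved that
the averaged optimal cost converges to the steady one for all bounded targets.
Our control also acts everywhere, but this conclusion fails. In finite dimension
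it is well known that oscillating controls can beat steady ones and invalidate
the reduced problem of a singular perturbation \cite{Colonius,GR}. Transport by
waves is also classical, under the name of Stokes drift (see \cite{JL} for a
diffusive version), and oscillatory forcing of porous media is studied
numerically in \cite{GH}. To our knowledge, neither the rate nor the limit
problem above has been obtained before.

The upper bound uses two-scale expansions \cite{BLP}. The idea of cancelling a
prescribed flux by a product of oscillations is familiar from convex integration
\cite{MS}. The lower bound adapts the localization and projection method of
\cite{FM}. Minimal flow problems go back to Beckmann \cite{Beckmann}.

Section~\ref{sec:pre} contains the hypotheses, the cell problem and the flow
problem. In Section~\ref{sec:per} we construct periodic controls and compare
them with steady ones. The exact asymptotics are proved in
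Section~\ref{sec:main}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

We work with the following hypotheses.
\begin{description}
\item[(H1)] $\varphi,g,d\in C^\infty(\R)$, with $0<c_1\le\varphi',g,d\le c_2$
and $|g'|\le c_2$.
\item[(H2)] $U,P\in L^2(\Omega)$.
\item[(H3)] $U,P\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, and
$g'(U(x))\neq0$ for all $x\in\overline\Omega$.
\end{description}
The first hypothesis of \cite{SMT}, as printed, asks for bounded functions on
$\R$ whose derivatives exceed a positive constant. We have therefore kept only
its ellipticity conditions. Hypothesis (H1) is always in force. We put
\[
r=2q,\quad \gamma=\frac{4q}{3q+1},\quad \gamma'=\frac{4q}{q-1},\quad
h=\beta^{\frac1{3q+1}},\quad \eps=\sqrt h.
\]

A \emph{solution} of \eqref{P} is a triple with $u,p\in L^2(0,1;H_0^1(\Omega))$
and $f\in L^r(Q)$ that satisfies the equations in distributions. Then
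$u\in C([0,1];L^2(\Omega))$, and the solution is \emph{periodic} if $u(0)=u(1)$.
We write $m(\beta,\tau)$ for the infimum of $\mathcal J$ over periodic solutions
and $m_0(\beta)$ for its infimum over time-independent ones.

Let $\Psi(z)=\int_0^z\varphi'/g$. In terms of the phase pressure
$v=p+\Psi(u)$ (cf.\ \cite{CJ}), the first equation of \eqref{P} is
\begin{equation}
\label{phase}
\tau\partial_tu=\dv(g(u)\nabla v).
\end{equation}
We set $V=P+\Psi(U)$, $G=g(U)$ and $\Gamma=\{(z,-\Psi(z)):z\in\R\}$. Under (H3),
$G\nabla V=\nabla\varphi(U)+g(U)\nabla P$.

For $\lambda>0$, a \emph{$\lambda$-wave} is a pair $(a,w)$ of real functions of
$(y,s)\in\R^2\times\R$ that are finite linear combinations of exponentials
$e^{i(k\cdot y+\omega s)}$, with $k\in\R^2\setminus\{0\}$ and $\omega\in\R$, and
satisfy
\[
\partial_sa=\Delta_y(\lambda a+w).
\]
Let $\avg{\cdot}$ denote the mean value. The \emph{drift} of the wave is
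$\avg{a\nabla_yw}$. For $d_0>0$ we define
\[
E_{d_0}(a,w)=\tfrac12\avg{a^2+w^2+|d_0\Delta_yw|^r},\qquad
\kappa(\lambda)=\inf\{E_1(a,w):|\avg{a\nabla_yw}|=1\},
\]
the infimum being over $\lambda$-waves.

\begin{lemma}
\label{lem:cell}
The infimum of $E_{d_0}$ over $\lambda$-waves with drift $B\in\R^2$ equals
$\kappa(\lambda)(\sqrt{d_0}\,|B|)^\gamma$. The function $\kappa$ is continuous,
and $\kappa_0\le\kappa\le\nu_q^{1/(3q+1)}\kappa_0$, where
$\nu_q=\avg{(2\cos^2)^q}$ and
\[
\kappa_0(\lambda)=\frac{3q+1}{2}\left(\frac1{27q^3}\,
\min_{0<\varrho<\lambda^{-2}}
\frac{(1+\varrho)^3}{\varrho^2(1-\lambda^2\varrho)^2}\right)^{\frac q{3q+1}}.
\]
For $1<q\le2$ one has $\nu_q^{1/(3q+1)}\le(3/2)^{1/7}<1.06$.
\end{lemma}

\begin{proof}
The class of $\lambda$-waves is invariant under rotations of $y$ and under
$(a,w)\mapsto A\,(a,w)(Ky,K^2s)$. For $B\ne0$, choose $A,K$ with $A^2K=|B|$ and
$A^2=(d_0AK^2)^r$. Then $A^2=(\sqrt{d_0}|B|)^\gamma$, which gives the first
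claim. For $B=0$ take the zero wave.

Consider a wave with unit drift. Write $\|\cdot\|=\avg{|\cdot|^2}^{1/2}$ and
$\varrho=\|a\|^2/\|w\|^2$. The coefficients satisfy
$\hat w=-(\lambda+i\omega/|k|^2)\hat a$, so $\avg{aw}=-\lambda\|a\|^2$. Since
$\avg{w\nabla_yw}=0$ and $\|\nabla_yw\|^2\le\|w\|\|\Delta_yw\|$,
\[
1=|\avg{(a+\lambda\varrho w)\nabla_yw}|^2
\le\varrho(1-\lambda^2\varrho)\|w\|^3\|\Delta_yw\|.
\]
By Jensen's inequality and the weighted arithmetic-geometric mean inequality,
\[
2E_1\ge(1+\varrho)\|w\|^2+\|\Delta_yw\|^{2q}
\ge(3q+1)\Big(\frac{(1+\varrho)^3\|w\|^6\|\Delta_yw\|^2}{27q^3}\Big)^{\frac q{3q+1}}.
\]
Hence $\kappa\ge\kappa_0$. For $a=A\cos(ky_1+\omega s)$ the first of these two
displays is an equality, and $\avg{|\Delta_yw|^r}=\nu_q\|\Delta_yw\|^r$. We can
choose $A,k,\omega$ so that the drift has length one, $\varrho$ is optimal, and
$(1+\varrho)\|w\|^2=3q\nu_q\|\Delta_yw\|^r$. This gives the upper bound.
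H\"older's inequality yields $\nu_q\le(3/2)^{q-1}$ for $q\le2$.

Finally, if $(a,w)$ is a $\lambda$-wave, then $(a/\sigma,w)(y,\sigma s)$ is a
$\sigma\lambda$-wave. Thus
$\kappa(\sigma\lambda)\le\sigma^\gamma\max(1,\sigma^{-2})\kappa(\lambda)$ for all
$\sigma,\lambda>0$, and continuity follows.
\end{proof}

Under (H3) we define a positive continuous weight and a flow problem by
\begin{gather}
\mu=\kappa(\Psi'(U))\Big(\frac{\sqrt{d(U)}}{|g'(U)|}\Big)^\gamma,\notag\\
\label{flow}
\Lambda=\inf\Big\{\int_\Omega\mu|b|^\gamma:\ b\in L^\gamma(\Omega)^2,\
\dv(G\nabla V+b)=0\text{ in }\mathcal D'(\Omega)\Big\}.
\end{gather}
No boundary condition is imposed on $b$. The conjugate integrand is
\[
H(x,\zeta)=\sup_{b\in\R^2}\big(b\cdot\zeta-\mu(x)|b|^\gamma\big)
=(\gamma-1)\mu(x)\Big(\frac{|\zeta|}{\gamma\mu(x)}\Big)^{\gamma'}.
\]

\begin{lemma}
\label{lem:flow}
Assume (H3). Problem \eqref{flow} has a unique minimizer $b_*$, and there is
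$\xi_*\in W_0^{1,\gamma'}(\Omega)$ with
\[
H(x,\nabla\xi_*)=(\gamma-1)\mu|b_*|^\gamma,\qquad
-\int_\Omega G\nabla V\cdot\nabla\xi_*=\gamma\Lambda.
\]
The infimum is unchanged if $b$ is required to be smooth on $\overline\Omega$.
Moreover, $\Lambda>0$ unless $V\equiv0$.
\end{lemma}

\begin{proof}
Let $\xi_*$ minimize $\int(H(x,\nabla\xi)+G\nabla V\cdot\nabla\xi)$ on
$W_0^{1,\gamma'}$. The Euler equation says that
$b_*=\partial_\zeta H(x,\nabla\xi_*)$ is admissible. We have
$\nabla\xi_*=\gamma\mu|b_*|^{\gamma-2}b_*$, and
$\int(b-b_*)\cdot\nabla\xi_*=0$ for every admissible $b$. By strict convexity
$b_*$ is the unique minimizer, and the two identities follow.

Take smooth fields $b_n\to b_*$ in $L^\gamma$ and solve
$\Delta\phi_n=\dv(G\nabla V+b_n)=\dv(b_n-b_*)$ with $\phi_n|_{\partial\Omega}=0$.
The fields $b_n-\nabla\phi_n$ are smooth and admissible. They tend to $b_*$ by
the $W^{1,\gamma}$ estimate for the Dirichlet Laplacian. Finally, $\Lambda=0$
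means $\dv(G\nabla V)=0$, which forces $V=0$.
\end{proof}

\section{Periodic Controls and Steady Controls}
\label{sec:per}

In this section we turn slowly modulated waves into exact solutions of
\eqref{P}. Constants denoted by $C$, and those implicit in $O(\cdot)$, do not
depend on $\beta$, $\tau$ or $t$.

\subsection{Construction of Periodic Solutions}

Let $U,P\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$. Take $n\ge4$,
vectors $k_1,\dots,k_n\in\R^2$ that are linearly independent over $\mathbb Q$,
and real numbers $\omega_1,\dots,\omega_n$. We always choose
\[
k_1=(1,0),\quad k_2=(0,1),\quad k_3=-\sqrt2\,k_1,\quad k_4=-\sqrt2\,k_2,\qquad
\omega_j=2|k_j|\quad(j\le4).
\]
Let $\mathcal P$ be the algebra of real trigonometric polynomials in
$\vartheta\in(\R/2\pi\mathbb Z)^n$ with coefficients in
$C^\infty(\overline\Omega)$. On it we set
$\nabla_y=\sum k_j\partial_{\vartheta_j}$ and
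$\partial_s=\sum\omega_j\partial_{\vartheta_j}$, and $\avg{\cdot}$ is the mean
in $\vartheta$. By rational independence, $\Delta_y$ is a bijection of the space
$\mathcal P_0$ of elements with zero mean. To $a\in\mathcal P_0$ we associate
\begin{gather*}
v_1=G^{-1}\Delta_y^{-1}\partial_sa,\qquad w=v_1-\Psi'(U)a,\\
b[a]=g'(U)\avg{a\nabla_yv_1}=g'(U)\avg{a\nabla_yw},\qquad
e[a]=\tfrac12\avg{a^2+w^2+|d(U)\Delta_yw|^r}.
\end{gather*}
We call $a$ a \emph{modulated wave} if
$a=\sum_{j=1}^4\alpha_j(x)\cos\vartheta_j+a'$, where $\alpha_j>0$ on
$\overline\Omega$ and $a'\in\mathcal P_0$ does not depend on
$\vartheta_1,\dots,\vartheta_4$. Direct computation gives
\begin{equation}
\label{four}
b[a]=b[a']+\frac{g'(U)}{G}Z,\qquad
Z=(\alpha_1^2-\alpha_3^2,\ \alpha_2^2-\alpha_4^2).
\end{equation}
Every smooth field $Z$ arises in this way: for any $\sigma>0$, take
\begin{equation}
\label{alpha}
\alpha_j^2=(Z_j^2+\sigma^2)^{1/2}+\tfrac12Z_j,\qquad
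\alpha_{j+2}^2=(Z_j^2+\sigma^2)^{1/2}-\tfrac12Z_j,\qquad j=1,2.
\end{equation}

\begin{lemma}
\label{lem:real}
Let $a$ be a modulated wave with $\dv(G\nabla V+b[a])=0$. For small $\beta$ and
all $\tau\in(0,1]$ there is a smooth solution of \eqref{P}, of period one in
$t$, with $\mathcal J\le Ch$. If (H3) holds, it can be chosen so that
$\mathcal J/h\to\int_\Omega e[a]$ as $\beta\to0$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} Choose $\omega_j'\in[0,2\pi]$ such that
$h^{-2}\omega_j+\omega_j'\in2\pi\tau\mathbb Z$. We evaluate elements of
$\mathcal P$ at
\[
\vartheta_j=k_j\cdot x/h+(h^{-2}\omega_j+\omega_j')\,t/\tau .
\]
The resulting functions have period one in $t$. On them $\nabla$ acts as
$\eps^{-2}\nabla_y+\nabla_x$, and $\tau\partial_t$ acts as
$\eps^{-4}\partial_s+\partial'$, where
$\partial'=\sum\omega_j'\partial_{\vartheta_j}$. With
$a_2,v_2,\dots,v_5\in\mathcal P_0$ to be chosen, put
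\[
\tilde u=U+\eps a+\eps^2a_2,\qquad \tilde v=V+\sum_{j=1}^5\eps^jv_j.
\]
Let $\sum_{j\ge1}\eps^jX_j$ be the Taylor expansion of
$g(\tilde u)(\nabla_y+\eps^2\nabla_x)\tilde v$, and let $X_{-1}=X_0=0$. Then
$X_j\in\mathcal P^2$, and $X_j-G\nabla_yv_j$ involves no $v_i$ with $i\ge j$.
Moreover,
\begin{gather*}
\avg{X_1}=0,\qquad \avg{X_2}=G\nabla V+b[a],\\
\avg{X_3}=g'(U)\avg{a\nabla_yv_2+a_2\nabla_yv_1}
+\tfrac12g''(U)\avg{a^2\nabla_yv_1}.
\end{gather*}
Multiply \eqref{phase} by $\eps^4$. The equation at order $\eps^j$ is
\begin{equation}
\label{hier}
\nabla_y\cdot X_j+\nabla_x\cdot X_{j-2}=S_j,\qquad
(S_1,\dots,S_5)=(\partial_sa,\ \partial_sa_2,\ 0,\ 0,\ \partial'a).
\end{equation}
It holds for $j=1$. For $j\ge2$ it determines $v_j\in\mathcal P_0$, provided that
$\dv\avg{X_{j-2}}=0$. This condition is satisfied for $j\le4$, whatever $a_2$ is.
For the first assertion we take $a_2=v_5=0$. Then $(\tilde u,\tilde v)$
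satisfies \eqref{phase} up to $O(\eta)$, with $\eta=\eps$.

Under (H3) we take instead
$a_2=\tilde\alpha_1(x)\cos\vartheta_1+\tilde\alpha_2(x)\cos\vartheta_2$. Compared
with $a_2=0$, this adds $G^{-1}\Delta_y^{-1}\partial_sa_2$ to $v_2$, and so it adds
$2G^{-1}g'(U)(\alpha_1\tilde\alpha_1,\alpha_2\tilde\alpha_2)$ to $\avg{X_3}$. We
choose $\tilde\alpha_1,\tilde\alpha_2$ so that $\avg{X_3}=0$, and solve
\eqref{hier} also for $j=5$. The error in \eqref{phase} is now $O(\eta)$ with
$\eta=\eps^2$. Only $v_5$ depends on $\omega'$, and it does so affinely, so all
bounds are uniform.

\emph{Step 2: the boundary.} Let $\delta=\dist(\cdot,\partial\Omega)$ and
$\Sigma=\{\delta<h\}$. Take $\chi\in C_c^\infty(\Omega)$ equal to one outside
$\Sigma$, with $|\nabla^j\chi|\le Ch^{-j}$ for $j\le2$. With
$\Phi=\Delta_y^{-1}a$, set
\begin{gather*}
u=U+\eps\big(\chi\Delta_y\Phi+2h\nabla\chi\cdot\nabla_y\Phi
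+h^2\Phi\Delta\chi\big)+\eps^2\chi a_2,\\
v^0=V+\chi(\tilde v-V).
\end{gather*}
These functions vanish on $\partial\Omega$ and agree with $\tilde u,\tilde v$
outside $\Sigma$. Also $|u-U|\le C\eps$ and
$|\nabla u|+|\nabla v^0|\le C/\eps$. Because $Gv_1=\partial_s\Phi$, both
$\tau\partial_tu$ and $\dv(g(u)\nabla v^0)$ equal
\[
\eps^{-3}\partial_s\big(\chi\Delta_y\Phi+2h\nabla\chi\cdot\nabla_y\Phi
+h^2\Phi\Delta\chi\big)+O(h^{-1}).
\]
Therefore $R=\tau\partial_tu-\dv(g(u)\nabla v^0)$ satisfies
$|R|\le C\eta+Ch^{-1}\mathbf 1_\Sigma$.

\emph{Step 3: an exact solution.} For each $t$, solve
$\dv(g(u)\nabla\rho)=R$ with $\rho|_{\partial\Omega}=0$. Put
\[
p=v^0+\rho-\Psi(u),\qquad f=-\dv(d(u)\nabla p).
\]
This is a smooth periodic solution of \eqref{P}. Hardy's inequality gives
$\|\nabla\rho\|_2\le C\|\delta R\|_2\le C\eps$. Next let
$\dv(G\nabla\xi)=\rho$ with $\xi|_{\partial\Omega}=0$, so that
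$\|\xi\|_{H^2}\le C\|\rho\|_2$. The trace inequality on the level curves of
$\delta$ gives
$\int_\Sigma|\xi|\le Ch\int_\Sigma|\nabla\xi|\le Ch^2\|\xi\|_{H^2}$. Hence
\[
\|\rho\|_2^2=\int_\Omega R\xi+\int_\Omega(g(u)-G)\nabla\rho\cdot\nabla\xi
\le C(\eta+h)\|\rho\|_2,
\]
and $\|\rho\|_2\le C\eta$. The equation
$g(u)\Delta\rho=R-g'(u)\nabla u\cdot\nabla\rho$ gives
$\|\rho\|_{H^2}\le C/\eps$. Since the dimension is two,
$\|\nabla\rho\|_r\le C/\eps$, and the same equation then gives
$\|\Delta\rho\|_r\le C\eps^{-2}$.

\emph{Step 4: the cost.} Let $p^0=v^0-\Psi(u)$. In all of $\Omega$ we have
$p^0-P=O(\eps)$, $\nabla p^0=O(\eps^{-1})$ and $\Delta p^0=O(\eps^{-3})$. Outside
$\Sigma$,
\[
p^0=P+\eps w+O(\eps^2),\qquad \Delta p^0=\eps^{-3}\Delta_yw+O(\eps^{-2}).
\]
Since $f=-d(u)\Delta p-d'(u)\nabla u\cdot\nabla p$, we obtain, uniformly in $t$
and $\tau$,
\begin{gather*}
\|\eps^{-1}(u-U)-a\|_2\to0,\qquad \|\eps^3f+d(U)\Delta_yw\|_r\to0,\\
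\|\eps^{-1}(p-P)-w\|_2\le C\eta/\eps+o(1).
\end{gather*}
As $\beta\eps^{-3r}=h$, this gives $\mathcal J\le Ch$. For continuous
$\phi(x,\vartheta)$, the integral over $\Omega$ of its evaluation tends to
$\int_\Omega\avg\phi$, uniformly in $t$ and $\tau$. Indeed, this holds on
$\mathcal P$ by the Riemann--Lebesgue lemma, and extends by density. When
$\eta=\eps^2$ we conclude that $\mathcal J/h\to\int_\Omega e[a]$.
\end{proof}

\subsection{Comparison with the Steady Problem}

The next theorem follows from Lemma~\ref{lem:real} by approximating the target.

\begin{theorem}
\label{thm:gap}
Assume (H1) and (H2), and let
$D=\frac12\int_\Omega\dist((U,P),\Gamma)^2\,dx$.
\begin{enumerate}
\item[(a)] $m_0(\beta)\ge D$, and $m_0(\beta)\to D$ as $\beta\to0$.
\item[(b)] If $g$ is not constant, then $\sup_{0<\tau\le1}m(\beta,\tau)\to0$ as
$\beta\to0$.
\item[(c)] If $g$ is constant, then $m(\beta,\tau)\ge c\|V\|_2^2$, with $c>0$
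depending only on $c_1$ and $c_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a steady solution, testing \eqref{phase} with $v$ gives $v=0$. Thus
$(u,p)\in\Gamma$ almost everywhere and $m_0\ge D$. Conversely, each
$u\in C_c^\infty(\Omega)$ gives a steady solution with $p=-\Psi(u)$ and smooth
$f$. Since $\Psi$ is Lipschitz, such pairs approximate in $L^2$ a measurable
nearest-point projection of $(U,P)$ on $\Gamma$.

(b) Fix $z_*$ with $g'(z_*)\ne0$. Suppose first that $U,V\in C_c^\infty(\Omega)$
and $U=z_*$ on the support of $\nabla V$. Use \eqref{four} and \eqref{alpha} with
$a'=0$ and $Z=-g(z_*)^2\nabla V/g'(z_*)$. Then $b[a]=-G\nabla V$, and
Lemma~\ref{lem:real} gives $m\le Ch$.

Such pairs $(U,V)$ are dense in $L^2\times L^2$. To see this, approximate $V$ by
a step function on finitely many squares compactly contained in $\Omega$, and
mollify it slightly. Its gradient is then supported in a compact set of
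arbitrarily small measure, and we modify a smooth approximation of $U$ near that
set. Finally, $P=V-\Psi(U)$, and the costs of one solution for two targets satisfy
$\mathcal J\le2\tilde{\mathcal J}+\|U-\tilde U\|_2^2+\|P-\tilde P\|_2^2$.

(c) Integrating \eqref{phase} over a period shows that
$\int_0^1v\,dt\in H_0^1(\Omega)$ is harmonic, hence zero. Thus
$\|V\|_2^2\le\int_0^1\|v-V\|_2^2\,dt\le C\mathcal J$.
\end{proof}

\section{Exact Asymptotics of the Optimal Cost}
\label{sec:main}

We now state the main result. Recall that $\Lambda$ and $b_*$ are the value and
the minimizer of \eqref{flow}.

\begin{theorem}
\label{thm:main}
Assume (H1) and (H3), and let $q>1$. Then
\[
\lim_{\beta\to0}\beta^{-\frac1{3q+1}}m(\beta,\tau)=\Lambda
\qquad\text{uniformly in }\tau\in(0,1].
\]
The same holds for the infimum of $\mathcal J$ over all solutions of \eqref{P},
periodic or not. Moreover, consider any sequence of solutions with $\beta\to0$,
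$\tau\in(0,1]$ and $\beta^{-1/(3q+1)}\mathcal J\to\Lambda$. Along it,
\begin{equation}
\label{wells}
\beta^{\frac{3q}{3q+1}}\int_Q\phi\,|f|^{2q}\longrightarrow
\frac{2}{3q+1}\int_Q\phi\,\mu|b_*|^\gamma
\qquad\text{for all }\phi\in C(\overline Q).
\end{equation}
\end{theorem}

For example, if $\Omega$ is a disc and $U,P$ are radial, then $b_*$ is a radial
field by uniqueness. Hence $b_*=-G\nabla V$ and
$\Lambda=\int_\Omega\mu\,|\nabla\varphi(U)+g(U)\nabla P|^\gamma$.

The proof of Theorem~\ref{thm:main} rests on three lemmas.

\subsection{Upper Bound}

\begin{lemma}
\label{lem:patch}
Assume (H3) and let $b\in C^\infty(\overline\Omega)^2$. The infimum of
$\int_\Omega e[a]$ over modulated waves with $b[a]=b$, with any number of phases,
is at most $\int_\Omega\mu|b|^\gamma$.
\end{lemma}

\begin{proof}
Let $0<\sigma<1$ and $x_0\in\overline\Omega$. Lemma~\ref{lem:cell} gives a
$\Psi'(U(x_0))$-wave with drift $b(x_0)/g'(U(x_0))$ and
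$E_{d(U(x_0))}<\mu(x_0)|b(x_0)|^\gamma+\sigma$. Replace $s$ by $G(x_0)s$ in this
wave. Its frequencies generate a free abelian subgroup of $\R^3$. Choosing a
basis $(k_j,\omega_j)$ of this group, we write the first component of the wave
as a trigonometric polynomial $a^0(\vartheta)$. By the Kronecker--Weyl theorem,
means in $(y,s)$ equal means in $\vartheta$. Every mode of $a^0$ has nonzero
spatial frequency, so $b[a^0]$ and $e[a^0]$ are defined and jointly continuous in
$x$ and the $k_j$ near the given values. Thus
\begin{equation}
\label{local}
|b[a^0]-b|<\sigma,\qquad e[a^0]<\mu|b|^\gamma+\sigma
\end{equation}
on a fixed neighbourhood of $x_0$, for all small perturbations of the $k_j$.

Cover $\overline\Omega$ by finitely many such neighbourhoods $O_i$, with
polynomials $a^i$. Give each $a^i$ its own phases, distinct from
$\vartheta_1,\dots,\vartheta_4$. Perturb the vectors $k_j$, $j\ge5$, so that the
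whole family is rationally independent; only a null set of choices is excluded.
Take $\chi_i\in C_c^\infty(O_i\cap\Omega)$ with disjoint supports and
$0\le\chi_i\le1$, such that $\sum\chi_i=1$ outside a set of measure less than
$\sigma$. For $a'=\sum\chi_ia^i$ we have $b[a']=\sum\chi_i^2b[a^i]$ and
$e[a']\le\mu|b|^\gamma+\sigma$.

Define $\alpha_j$ by \eqref{alpha} with $Z=G\,(b-b[a'])/g'(U)$. By \eqref{four},
the resulting modulated wave satisfies $b[a]=b$. By \eqref{local}, $Z$ is bounded
independently of $\sigma$ and tends to zero in measure as $\sigma\to0$. Hence
$\alpha_j\to0$ in $L^r(\Omega)$. The first four frequencies are fixed, so
Minkowski's inequality gives $\int e[a]\le\int\mu|b|^\gamma+o(1)$.
\end{proof}

\subsection{Lower Bound}

We first show that a solution of the linearized system, in a box that is large
compared with the natural wavelength, does almost no better than a wave. Let
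$Y=(0,1)^3$, with variables $(y,s)$. On $Y$, the operators $\nabla$, $\dv$ and
$\Delta$ act in $y$.

\begin{lemma}
\label{lem:box}
Let $\chi\in C_c^\infty(Y)$ with $0\le\chi\le1$, let $K\ge1$ and $0<\theta<1$,
and let $g_0,\lambda,d_0\in[1/K,K]$. Suppose that $a,w\in L^2(Y)$,
$\nabla w\in L^2_{\rm loc}(Y)$, and
\[
\partial_sa=g_0\Delta(\lambda a+w),\qquad
E:=\frac12\int_Y\big(a^2+w^2+|d_0\theta^2\Delta w|^r\big)\le K.
\]
Then there is a $\lambda$-wave with $E_{d_0}\le E+C\theta^{1/8}$ whose drift is
within $C\theta^{1/8}$ of $\theta\int_Y\chi^2a\nabla w$. Here $C$ depends only on
$\chi$, $K$ and $q$.
\end{lemma}

\begin{proof}
With $v=\lambda a+w$ we have
\begin{align}
\label{id1}
\Delta(\chi w)-\chi\Delta w&=2\dv(w\nabla\chi)-w\Delta\chi,\\
\label{id2}
\partial_s(\chi a)-g_0\Delta(\chi v)
&=a\,\partial_s\chi-2g_0\dv(v\nabla\chi)+g_0v\Delta\chi.
\end{align}
Expand in Fourier series on $Y$, with frequencies
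$(k,\omega)\in(2\pi\mathbb Z)^3$. Let $N=\theta^{-1/8}$. All sums below run over
$|k|>N$ and all $\omega$. For these frequencies put
\[
W=-\frac{\widehat{\chi\Delta w}}{|k|^2},\qquad
z=-\frac{g_0|k|^2}{i\omega+g_0\lambda|k|^2}.
\]
Then $|z|\le1/\lambda$ and $|\omega|^{1/2}|z|\le C|k|$. By \eqref{id1} and
\eqref{id2},
\begin{equation}
\label{coef}
\widehat{\chi w}=W+\rho_1,\qquad \widehat{\chi a}=zW+\rho_2,\qquad
\sum|k|^2\big(|\rho_1|^2+|\rho_2|^2\big)\le C.
\end{equation}
Both $\sum|W|^2$ and $\theta^4\sum|k|^4|W|^2$ are bounded, and hence so is
$\theta^2\sum|k|^2|W|^2$. The modes with $|k|\le N$ contribute $O(\theta N)$ to
$\theta\int\chi a\nabla(\chi w)$. The terms containing $\rho_1$ or $\rho_2$
contribute $O(\theta)$, and so does $\theta\int\chi aw\nabla\chi$. Therefore
\begin{equation}
\label{drift}
\theta\int_Y\chi^2a\nabla w=\theta\sum ik\,\bar z\,|W|^2+O(\theta N).
\end{equation}

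Let $\mathcal F$ be the Fej\'er multiplier $\ell(\omega)=(1-\theta^3|\omega|)_+$.
It is convolution in $s$ with a probability density. Define the real functions
\[
\tilde w=\sum\ell\,We^{i(k\cdot y+\omega s)},\qquad
\tilde a=\sum z\ell\,We^{i(k\cdot y+\omega s)}.
\]
They satisfy $\partial_s\tilde a=g_0\Delta(\lambda\tilde a+\tilde w)$. Since
$1-\ell^2\le2(\theta^3|\omega|)^{1/2}$, the vector
$\theta\int_Y\tilde a\nabla\tilde w$ differs from the main term of \eqref{drift}
by at most $C\theta^{5/2}\sum|k|^2|W|^2\le C\theta^{1/2}$. By \eqref{coef},
\[
\|\tilde a\|_2\le\|a\|_2+C/N,\qquad \|\tilde w\|_2\le\|w\|_2+C/N.
\]
Next, $\Delta\tilde w=\mathcal F(\chi\Delta w)-\mathcal F\Pi_N(\chi\Delta w)$,
where $\Pi_N$ projects on $|k|\le N$. By \eqref{id1}, the last term has $L^2$ norm
at most $CN^2$. It has at most $CN^2\theta^{-3}$ modes, so it is bounded pointwise
by $CN^3\theta^{-3/2}$. Hence
\[
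\|\theta^2\Delta\tilde w\|_r\le\|\theta^2\Delta w\|_r+CN^3\theta^{1/2}.
\]
All the errors are $O(\theta^{1/8})$. A Fej\'er mean in $y$ of high order makes
the sums finite. It increases none of the three norms and changes the drift
arbitrarily little. After this change, $(\tilde a,\tilde w)(\theta y,\theta^2s/g_0)$
is the required wave.
\end{proof}

We prove the lower bound with a weight on the control cost, because varying the
weight will give \eqref{wells}.

\begin{lemma}
\label{lem:low}
Assume (H3), and let $\psi\in C(\overline Q)$ be positive. Consider a sequence of
solutions with $\beta\to0$, $\tau\in(0,1]$ and $\mathcal J\le Ch$. Put
\[
a=\frac{u-U}\eps,\quad w=\frac{p-P}\eps,\quad F=\eps^3f,\quad
e_\psi=\tfrac12\big(a^2+w^2+\psi|F|^r\big).
\]
Then
\[
\liminf\int_Qe_\psi\ge
\Lambda+\frac{q-1}{3q+1}\int_Q\big(1-\psi^{-\frac1{q-1}}\big)\mu|b_*|^\gamma.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the flux to be supplied.} Let $j=(g(u)-G)\nabla(p-P)$. Then
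\[
\tau\partial_tu=\dv\big(\nabla\varphi(u)+g(u)\nabla P+G\nabla(p-P)+j\big).
\]
Since $(u,p)\to(U,P)$ in $L^2(Q)$, we get $\dv j\to-\dv(G\nabla V)$ in
$\mathcal D'(Q)$. Fix $\xi\in C_c^\infty(Q)$ and let $\zeta=\nabla\xi$. Then
\begin{equation}
\label{flux}
\int_Qj\cdot\zeta\to-\int_QG\nabla V\cdot\zeta.
\end{equation}

\emph{Step 2: localization.} Fix $\chi$ as in Lemma~\ref{lem:box}, a number
$\theta\in(0,1)$, and a compact neighbourhood $Q'\subset Q$ of the support of
$\xi$. Constants below may depend on $\chi,\xi,\psi$, but not on $\theta$. For
$X=(x,t)\in Q'$ let
\[
T_X(y,s)=\big(x+hy/\theta,\ t+\tau h^2s/\theta^2\big).
\]
For small $\beta$ this maps $Y$ into $Q$. Put
\[
E(X)=\int_Ye_\psi\circ T_X,\qquad I(X)=\int_Y\chi^2\,(j\cdot\zeta)\circ T_X.
\]
By Fubini's theorem, for small $\beta$,
\begin{equation}
\label{fubini}
\int_{Q'}E\le\int_Qe_\psi,\qquad \int_{Q'}I=\|\chi\|_2^2\int_Qj\cdot\zeta.
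\end{equation}
Keeping the same names for functions composed with $T_X$, we have on $Y$
\begin{align}
\label{res1}
\partial_sa&=\dv\big(\varphi'(u)\nabla a+g(u)\nabla w+\eps\theta^{-1}R_1\big),\\
\label{res2}
F&=-\theta^2\dv\big(d(u)\nabla w+\eps\theta^{-1}R_2\big).
\end{align}
The fields $R_1=\varphi'(u)\nabla_xU+g(u)\nabla_xP$ and $R_2=d(u)\nabla_xP$ are
bounded. Also
\begin{equation}
\label{jform}
j=\theta\,a\nabla w\int_0^1g'(U+\sigma\eps a)\,d\sigma.
\end{equation}

\emph{Step 3: boxes of large cost.} Testing \eqref{res2} with $\chi^2w$ gives
\begin{equation}
\label{cacc}
\theta^2\|\chi\nabla w\|_2^2\le
C\big(\|F\|_2\|w\|_2+\theta^2\|w\|_2^2+\eps^2\big).
\end{equation}
Together with \eqref{jform}, this yields
\[
|I|\le C\big(E^{\frac34+\frac1{4q}}+\theta E+E^{\frac12}\big).
\]
The first exponent is less than one because $q>1$. Hence there are $K$ and
$\theta_0$ such that $I(X)\le E(X)$ whenever $\theta\le\theta_0$ and $E(X)\ge K$.
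We enlarge $K$ so that $G$, $\Psi'(U)$ and $d(U)\psi^{1/r}$ take values in
$[1/K,K]$.

\emph{Step 4: the remaining boxes.} Let
$H_\psi(X)=\psi(X)^{-1/(q-1)}H(x,\zeta(X))$. This function is continuous and
nonnegative. We claim that, for fixed $\theta\le\theta_0$,
\begin{equation}
\label{claim}
\limsup_{\beta\to0}\ \sup_{X\in Q'}\big(I(X)-E(X)-H_\psi(X)\big)
\le C\theta^{1/8}.
\end{equation}
By Step 3 it suffices to consider a subsequence and points
$X_n\to X_*=(x_*,t_*)$ with $E(X_n)\le K$. Estimate \eqref{cacc}, with arbitrary
cutoffs, bounds $\nabla w$ in $L^2_{\rm loc}(Y)$ for our fixed $\theta$. Testing
\eqref{res1} with $a$ times a squared cutoff then bounds $\nabla a$ in
$L^2_{\rm loc}(Y)$, and \eqref{res1} bounds $\partial_sa$ locally in
$L^2(H^{-1})$. By the Aubin--Lions lemma, along a further subsequence,
$a\to\bar a$ in $L^2_{\rm loc}(Y)$ and almost everywhere. We may also assume that
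$w\rightharpoonup\bar w$ in $L^2$, that $\nabla w\rightharpoonup\nabla\bar w$ in
$L^2_{\rm loc}$, and that $F\rightharpoonup\bar F$ in $L^r$.

We have $u\to U_*:=U(x_*)$ almost everywhere in $Y$, and the coefficients in
\eqref{res1}--\eqref{jform} are bounded. Hence
\[
\partial_s\bar a=g(U_*)\Delta(\Psi'(U_*)\bar a+\bar w),\qquad
\bar F=-d(U_*)\theta^2\Delta\bar w,
\]
and $I(X_n)\to g'(U_*)\,\zeta(X_*)\cdot\theta\int_Y\chi^2\bar a\nabla\bar w$.
By weak lower semicontinuity, Lemma~\ref{lem:box} applies to $(\bar a,\bar w)$
with $d_0=d(U_*)\psi(X_*)^{1/r}$ and with cost at most $\liminf E(X_n)$. Let $B$
be the drift of the wave it provides, and let $b=g'(U_*)B$. By
Lemma~\ref{lem:cell},
\begin{align*}
\limsup\big(I(X_n)-E(X_n)\big)
&\le b\cdot\zeta(X_*)-\psi(X_*)^{\frac1{3q+1}}\mu(x_*)|b|^\gamma+C\theta^{1/8}\\
&\le H_\psi(X_*)+C\theta^{1/8}.
\end{align*}
The last step uses $\gamma'-1=(3q+1)/(q-1)$. This proves \eqref{claim}.

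\emph{Step 5: conclusion.} Integrate \eqref{claim} over $Q'$ and use \eqref{flux}
and \eqref{fubini}. Letting first $\theta\to0$ and then $\|\chi\|_2\to1$, we get
\[
\liminf\int_Qe_\psi\ge
-\int_QG\nabla V\cdot\nabla\xi-\int_Q\psi^{-\frac1{q-1}}H(x,\nabla\xi).
\]
Now let $\nabla\xi\to\nabla\xi_*$ in $L^{\gamma'}(Q)$. The result follows from
Lemma~\ref{lem:flow} and $\gamma-1=(q-1)/(3q+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:flow}, \ref{lem:patch} and \ref{lem:real} give
$\limsup_{\beta\to0}\sup_\tau m(\beta,\tau)/h\le\Lambda$. Since
$\int_Qe_1=\mathcal J/h$, Lemma~\ref{lem:low} with $\psi=1$ gives
$\liminf\mathcal J/h\ge\Lambda$ along every sequence of solutions with
$\beta\to0$ and $\tau\in(0,1]$. This proves the first two assertions.

If $\mathcal J/h\to\Lambda$, apply Lemma~\ref{lem:low} with $\psi=1+\sigma\phi$
for small $\sigma>0$. It gives
\[
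\frac\sigma2\liminf\int_Q\phi|F|^r\ge
\frac\sigma{3q+1}\int_Q\phi\,\mu|b_*|^\gamma-O(\sigma^2).
\]
Divide by $\sigma$, let $\sigma\to0$, and repeat with $-\phi$. Since
$|F|^r=h^{3q}|f|^{2q}$, we obtain \eqref{wells}.
\end{proof}

\subsection{The Initial Value Problem}

The gap is not caused by the periodicity condition. Let
$u_0\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, and take the
infimum of $\mathcal J$ over solutions with $u(0)=u_0$. Denote its lower and
upper limits as $\tau\to0$ by $m_-(\beta)$ and $m_+(\beta)$.

\begin{corollary}
Assume (H1) and (H2), with $g$ not constant. Then $m_+(\beta)\to0$ as
$\beta\to0$. In particular, if $D>0$, then $m_+(\beta)<m_0(\beta)$ for all small
$\beta$. If (H3) holds, then $m_\pm(\beta)=(\Lambda+o(1))\beta^{1/(3q+1)}$.
\end{corollary}

\begin{proof}
The lower bound is contained in Theorem~\ref{thm:main}. The upper bounds in
Theorems~\ref{thm:gap} and \ref{thm:main} come from smooth periodic solutions.
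Fix $\beta$ and take such a solution for $\tau=1$, defined for all $t\ge0$. Modify
$u$ smoothly for $t<1$ so that $u(0)=u_0$, keeping its boundary values. Recover $v$
from the Dirichlet problem \eqref{phase}, and then $p$ and $f$. Replacing $t$ by
$t/\tau$ gives a solution of \eqref{P} with initial value $u_0$. As $\tau\to0$, its
cost tends to that of the periodic solution.
\end{proof}

\section{Conclusion}
\label{sec:con}

A small relaxation time does not by itself justify the steady-state dead oil
control problem. Under (H1), with nonconstant mobility, cheap periodic controls
track every $L^2$ target, while steady states stay on one curve. Under (H3) and for
$q>1$, problem \eqref{flow} determines the optimal cost to order
$\beta^{1/(3q+1)}$ and the limiting distribution of the wells. Our controls
oscillate on the length scale $\beta^{1/(3q+1)}$, so the results do not cover
pointwise bounds on $f$ or fixed penalties on its derivatives. The exact
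asymptotics for $q=1$, where concentration is no longer excluded, remain open.

\end{document}
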